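# Estimating the Generalization Error of Decision Trees with Categorical Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision tree that splits on categorical features with many values can have more leaves than training examples, and its training error is then uninformative. Sabato and Shalev-Shwartz showed that the generalization error can still be estimated from the training set for one fixed split and one particular leaf predictor. We treat whole trees of depth $d$, in which every node chooses among $K$ options by an arbitrary function of the examples that reach it. We assume nothing about the distribution, the number of values, or the stability of the tree. For fixed $d$ and $K$, we estimate the error of the tree grown on all $m$ examples to within $\tilde O(m^{-1/2})$, which is the rate of a fresh test set up to logarithms. A second estimator is accurate once $m$ is large compared with $(C\ln K)^d$. We prove a matching lower bound: for $K\ge m^2$, uniformly consistent estimation is possible below depth $(1-o(1))\ln m/\ln\ln K$ and impossible above depth $(1+o(1))\ln m/\ln\ln K$. The estimators yield stopping and pruning criteria that need no validation set.

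**Keywords:** decision trees, categorical features, error estimation, generalization bounds, minimax lower bounds

## 1. Introduction

We study whether the generalization error of a decision tree can be recovered from the sample on which the tree was grown, when the features are categorical and may take any number of values. Choosing a splitting criterion, deciding when to stop, and deciding how much to prune all amount to comparing such errors.

Sabato and Shalev-Shwartz (2008) posed this question for a single feature. Their Ginger criterion estimates the error of the predictor associated with the Gini index to within $\tilde O(m^{-1/2})$, however many values the feature has. They conjectured that the majority-vote predictor also has an estimator. They also grew trees with Ginger, and suggested that their bounds might lead to a stopping criterion.

The obstacle in passing from one feature to a tree is that the partition is itself fitted to the sample. Suppose that the label is a fair coin, that the root splits on a customer identifier with about ten examples per customer, and that each child then picks the best of a very large number of random binary features. Most children will find a feature that fits their examples perfectly. The training error and the Ginger score of the final partition are then close to zero, while the generalization error is $\frac12$. A union bound cannot account for this, since the number of choices is proportional to $m$. A validation set can, but it evaluates a different tree. To reach accuracy $m^{-1/2}$ it must also take a constant fraction of the sample, which with rarely seen values can raise the error by a constant.

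Our first result is that this obstacle can be overcome for every splitting criterion. At any fixed depth, the error of the tree grown on the entire sample can be estimated at a nearly parametric rate that does not involve the number of values or of leaves. The only property of the learning algorithm that we use is that each node decides on the basis of its own examples. The case of depth one confirms the conjecture above.

We then ask how deep the tree may be. If each node has $K$ options, we show that $(C\ln K)^d$ examples suffice for constant accuracy, and that this growth is unavoidable. For the purpose of error estimation, a split with arbitrarily many branches thus costs as much as a split with about $\ln K$ branches.

Generalization bounds for decision trees control the gap between training and generalization error through the size and structure of the tree (Mansour and McAllester, 2000; Leboeuf et al., 2022; Xu et al., 2026). They cannot be small in the example above, because the gap is not small. Guarantees for leave-one-out estimates require some form of stability (Devroye and Wagner, 1979; Kearns and Ron, 1999). Even for majority votes on a fixed partition, the worst-case root mean squared error of leave-one-out is of order $m^{-1/4}$ (Devroye et al., 1996, Ch. 24; see also Nachum et al., 2026). Painsky and Rosset (2015) use leave-one-out scores to select splits on categorical features. Our model is a multiway, path-dependent version of the cellular trees of Biau and Devroye (2013), who studied consistency. On the negative side, Gastpar et al. (2023) and Luo and Barber (2024) prove limits on evaluating general algorithms. We know of no earlier distribution-free estimator for adaptively grown trees with unbounded branching, even at depth two.

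Our starting point is the identity behind the missing mass estimator of Good (1953), a case of the Mecke equation (Last and Penrose, 2017). We combine it with extrapolation from deliberately perturbed data, an idea that goes back at least to Cook and Stefanski (1994). The closest result is that of Chen et al. (2025), who estimate the payoff of thresholding independent Gaussian observations at a nearly parametric rate. Their problem corresponds to a single split with threshold leaves. The new difficulty in a tree is that an error with mean zero loses this property when an ancestor selects the subtree after seeing the data.

Sec. 2 defines the model, Sec. 3 states the theorems, and Sec. 4 proves them. Sec. 5 discusses what remains open.

## 2. Problem Setting

Each feature takes values in a finite set of arbitrary size, and $\mathcal X$ is the product of these sets. The label $Y$ is in $\{0,1\}$. A hypothesis $h:\mathcal X\to[0,1]$ gives the probability of predicting 1, and its generalization error is
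$$\ell(h)=\mathbb E\,|h(X)-Y| .$$

A *rule* on a region $U\subseteq\mathcal X$ maps every finite sample $S$ from $U\times\{0,1\}$, including the empty sample, to a hypothesis $h_S$ on $U$. It ignores the order of the examples. We build rules in three ways.

- A *leaf* returns a constant hypothesis. The constant may be any function of $S$.
- A *split* consists of a fixed partition $\{U_v\}$ of $U$ and a rule for each cell. It runs the rule of $U_v$ on the set $S_v$ of examples that fall in $U_v$. The number of cells is unrestricted. Typically the cells are the values of one feature.
- A *selection* consists of a fixed list of rules on $U$, called *options*. It chooses one of them by an arbitrary function of $S$ and runs it on $S$.

A *$(0,K)$-rule* is a leaf. A *$(d,K)$-rule* is a selection among at most $K$ options, each of which is either a leaf or a split whose cells carry $(d-1,K)$-rules.

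With $k$ features, growing a multiway tree to depth at most $d$ by Information Gain, Gain Ratio, Gini or Ginger is a $(d,k+1)$-rule. This remains true if we add a threshold for stopping, look-ahead, or bottom-up pruning with a fixed penalty per leaf, since a node can simulate all of these on its own examples. Exact minimization of the penalized training error by dynamic programming is covered for the same reason. If empty children inherit the majority label of their parent, then $K=2k+1$ suffices.

The training set $S$ consists of $m$ i.i.d. examples. An *estimator* $\hat\ell$ is a function of $S$. It may depend on the rule but not on the distribution. Its target is the random variable $\ell(h_S)$, the error of the tree that was actually grown. Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

## 3. Main Results

We begin with the rate in $m$.

**Theorem 1** *For every $(d,K)$-rule, every $m\ge1$ and every $\delta\in(0,1)$, there is an estimator $\hat\ell$ such that for every distribution, with probability at least $1-\delta$,*
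$$|\hat\ell-\ell(h_S)|\le\frac{K^d\,\big(C\ln(2m/\delta)\big)^{3d+4}}{\sqrt m}.$$

The exponent of $m$ is optimal, since evaluating a constant predictor already requires estimating the bias of a coin. Taking $d=K=1$ with majority-vote leaves gives the estimator conjectured by Sabato and Shalev-Shwartz (2008).

The factor $K^d$ makes Thm. 1 weak when there are many features. The next theorem replaces $K$ by its logarithm, at the price of a slower rate.

**Theorem 2** *For every $(d,K)$-rule with $K\ge2$, there is an estimator $\hat\ell$ such that for every distribution, every $m\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\hat\ell-\ell(h_S)|\le\left(\frac{(C\ln K)^d\,\ln(2/\delta)}{m}\right)^{1/4}.$$

Either theorem provides a stopping criterion. Take $F$ rules, for example with different depth limits, penalties or splitting criteria. Grow each on the whole sample, and keep the tree with the smallest estimate. With probability at least $1-\delta$, its error exceeds that of the best of the $F$ trees by at most twice the stated bound, with $\delta/F$ in place of $\delta$. In the same way, features can be ranked by the error of the tree grown beneath them.

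One might expect the costs $\ln K$ of the levels to add up. The following lower bound shows that they multiply, even when the leaves are ordinary majority votes (with $\frac12$ at empty leaves).

**Theorem 3** *Let $b\ge16$, $d\ge1$ and $16\le m\le b^d$ be integers. There is a $(d,\,m2^b+1)$-rule on at most $2^{b+1}m^d$ categorical features, whose splits use single features and whose leaves are majority votes, with the following property. For every estimator $\hat\ell$, possibly randomized, there is a distribution under which*
$$\mathbb E\,|\hat\ell-\ell(h_S)|\ge\tfrac16 .$$

Together, Thm. 2 and Thm. 3 locate the depth at which estimation breaks down. Define
$$R(m,d,K)=\sup_{(d,K)\text{-rules}}\ \inf_{\hat\ell}\ \sup_{\text{distributions}}\ \mathbb E\,|\hat\ell-\ell(h_S)| ,$$
where the first supremum also ranges over the sets $\mathcal X$.

**Corollary 4** *Fix $\eta\in(0,1)$. Let $m\to\infty$ with $K=K(m)\ge m^2$, and put $d^*=\ln m/\ln\ln K$. If $d\le(1-\eta)d^*$, then $R(m,d,K)\le m^{-\eta/4+o(1)}$. If $d\ge(1+\eta)d^*$, then $R(m,d,K)\ge\frac16$ for all large $m$.*

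**Proof** In the first case $(C\ln K)^d\le m^{1-\eta+o(1)}$, and we integrate the tail bound of Thm. 2. In the second case take $b=\lfloor\frac12\log_2K\rfloor-1$. Then $m2^b+1\le K$ and $\ln b=(1-o(1))\ln\ln K$. Hence $b\ge16$ and $b^d\ge m$ for large $m$, and Thm. 3 applies. ∎

## 4. Proofs of Main Results

Both upper bounds are proved by finding a property of rules that survives splits and selections.

### 4.1 Proof of Thm. 1

At a split we would like the estimation errors of the cells to have mean zero, so that they cancel. Selection destroys this property. We therefore write the error itself in a form that survives multiplication by any function of the sample with values in $[0,1]$, and from which a mean-zero error can always be recovered.

Fix an even integer $r\ge4$, and let $n_0=16r$ and $\kappa=1/n_0$. We make two changes to the sampling model, both of which are undone at the end. First, every example receives an independent uniform *tag* from a set of size at least $me^r$. The rule ignores the tags. Second, the sample size is Poisson with mean $m$. The numbers of copies of the tagged examples $z$ are then independent Poisson variables with means $\mu(z)\le e^{-r}$.

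In this subsection a region $U$ is a set of tagged labeled examples, $\mu$ ranges over all functions $U\to[0,e^{-r}]$, and $\lambda=\sum_{z\in U}\mu(z)$. The multiset $S$ is the Poisson sample on $U$. A *statistic* is a function of $S$ that does not depend on $\mu$.

A *scheme* on $U$ is a function $q(T,D)\ge0$ of two finite multisets that does not depend on $\mu$ and satisfies $q(T,\emptyset)=0$. It can be read as the rate at which $D$ is deleted from the sample $T+D$. Its *outflow* and *inflow* are
$$a(S)=\sum_{D\subseteq S}q(S\setminus D,D),\qquad g(T)=\sum_Dq(T,D)\,\frac{\mu^D}{D!}.$$
The first sum is over the $2^{|S|}$ subsets of the examples in $S$. The second is over all multisets, with $\mu^D/D!=\prod_z\mu(z)^{D(z)}/D(z)!$. The outflow is a statistic, while the inflow depends on $\mu$. Since
$$\Pr[S=T+D]\prod_z\binom{T(z)+D(z)}{D(z)}=\Pr[S=T]\,\frac{\mu^D}{D!},$$
we have
$$\mathbb E[g(S)]=\mathbb E[a(S)]. \tag{1}$$

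**Definition 5** *A scheme is $B$-regular if for all $T,D,S$ and $\mu$,*
$$\text{(R1)}\ \ q(T,D)\le B\kappa^{|D|},\qquad\text{(R2)}\ \ a(S)\le B\sqrt{|S|},\qquad\text{(R3)}\ \ \|g\|_r\le B\sqrt\lambda ,$$
*where $\|g\|_r=(\mathbb E[g(S)^r])^{1/r}$. A function $L(\mu,S)$ is $B$-representable if there are a statistic $\hat L$ and two $B$-regular schemes, with inflows $g^+$ and $g^-$, such that for all $\mu$,*
$$\mathbb E\,|L-\hat L-g^++g^-|\le Be^{-r}\lambda .$$

Condition (R1) implies the pointwise bound
$$g\le B(e^{\kappa\lambda}-1). \tag{2}$$

Selections are now easy to handle.

**Lemma 6** *If $L_1,\dots,L_K$ are $B$-representable on $U$, and $\sigma_1,\dots,\sigma_K$ are statistics with values in $[0,1]$, then $\sum_j\sigma_jL_j$ is $KB$-representable.*

**Proof** Take $\hat L=\sum_j\sigma_j\hat L_j$ and $q^\pm(T,D)=\sum_j\sigma_j(T)q_j^\pm(T,D)$. Then $g^\pm=\sum_j\sigma_jg_j^\pm$ and $a^\pm\le\sum_ja^\pm_j$. All the conditions follow by summing over $j$. ∎

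The next lemma is the main step. Its bound does not depend on the number of cells.

**Lemma 7** *Let $\{U_v\}$ be a partition of $U$, and let $L_v$ be $B$-representable on $U_v$ for each $v$. Then $\sum_vL_v$ is $Cr^3B$-representable on $U$.*

**Proof** It suffices to prove the following claim: if $q_v$ is a $B$-regular scheme on $U_v$ for each $v$, with outflow $a_v$ and inflow $g_v$, then $\sum_vg_v$ is $Cr^3B$-representable. Indeed, we can apply the claim to $\sum_vg_v^+$ and to $\sum_vg_v^-$ and subtract the two representations. The remainders of the $L_v$ contribute at most $Be^{-r}\sum_v\lambda_v=Be^{-r}\lambda$.

*Step 1: a random deletion.* Let $\gamma_v=g_v(S_v)-a_v(S_v)$. These variables are independent, and by Eq. (1) they have mean zero. For $\epsilon\ge0$ define
$$w_\epsilon(T,D)=\prod_{v:\,D_v=\emptyset}\big(1-\epsilon a_v(T_v)\big)\prod_{v:\,D_v\ne\emptyset}\epsilon\,q_v(T_v,D_v).$$
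Summing separately in each cell gives
$$\sum_{D\subseteq S}w_\epsilon(S\setminus D,D)=1,\qquad\sum_Dw_\epsilon(S,D)\frac{\mu^D}{D!}=\prod_v(1+\epsilon\gamma_v)=:G_\epsilon . \tag{3}$$
When its values are nonnegative, $w_\epsilon$ describes a random deletion that multiplies the law of the sample by $G_\epsilon$. The sum $\sum_v\gamma_v$ is the derivative of $G_\epsilon$ at zero.

Call the numbers $n_0,4n_0,4^2n_0,\dots$ *scales*, and for a scale $n$ put $\epsilon_n=1/(rB\sqrt{2n})$. Let $n\ge\lambda$ be a scale and let $2\le i\le r$. Since $g_v$ and $a_v$ are nonnegative, (R2), (R3) and Lemma 10(a) in the appendix give
$$\mathbb E|\gamma_v|^i\le B^i\big(\lambda_v^{i/2}+\mathbb E|S_v|^{i/2}\big)\le2B^i\lambda_v(2n)^{i/2-1}.$$
Equivalently,
$$\mathbb E|\epsilon_n\gamma_v|^i\le\frac{\lambda_v}{n}\,r^{-i}. \tag{4}$$
For $t\in[0,1]$, the binomial expansion and $\sum_{i\ge2}\binom ri r^{-i}\le1$ yield $\mathbb E(1+t\epsilon_n\gamma_v)^r\le1+\lambda_v/n$. As $r$ is even, independence gives
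$$\|G_{t\epsilon_n}\|_r^r\le e\qquad\text{for all scales }n\ge\lambda\text{ and all }t\in[0,1]. \tag{5}$$

*Step 2: the representation.* By the Markov brothers' inequality, a polynomial $f$ of degree at most $r$ satisfies $|f'(0)|\le2r^2\max_{[0,1]}|f|$. By duality in this finite-dimensional space, there is a finitely supported signed measure $\omega=\omega^+-\omega^-$ on $[0,1]$, of total variation at most $2r^2$, such that $\int f\,d\omega=f'(0)$ for all these polynomials.

Let $n(T)$ be the smallest scale that is at least $2|T|$, and write $\epsilon=\epsilon_{n(T)}$. For $D\ne\emptyset$ define
$$q^\pm(T,D)=\frac1\epsilon\int w_{t\epsilon}(T,D)\,d\omega^\pm(t),$$
and let
$$\hat L(T)=\sum_va_v(T_v)+\frac1\epsilon\int w_{t\epsilon}(T,\emptyset)\,d\omega(t).$$
Denote the remainder by $\rho=\sum_vg_v-\hat L-g^++g^-$. By Eq. (3), on the event $n(S)=n$ it equals
$$\rho_n=\sum_v\gamma_v-\frac1{\epsilon_n}\int G_{t\epsilon_n}\,d\omega(t).$$

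*Step 3: the schemes $q^\pm$ are regular.* We have $\epsilon a_v(T_v)\le\epsilon B\sqrt{|T|}\le1$ and $\epsilon B\le1$. Hence $0\le w_{t\epsilon}(T,\emptyset)\le1$, and $0\le w_{t\epsilon}(T,D)\le\epsilon B\kappa^{|D|}$ for $D\ne\emptyset$. It follows that
$$0\le q^\pm(T,D)\le2r^2B\kappa^{|D|},\qquad g^\pm\le2r^2B(e^{\kappa\lambda}-1). \tag{6}$$
This proves (R1).

We turn to (R2). If $1\le|S|\le n_0$, then Eq. (6) gives $a^\pm(S)\le2r^2B(1+\kappa)^{|S|}\le2er^2B$. Suppose that $|S|>n_0$. By Eq. (6), the subsets with $|D|\ge|S|/2$ contribute at most $2r^2B\,2^{|S|}\kappa^{|S|/2}\le2r^2B$. For the other subsets, $n(S\setminus D)$ lies in $[|S|,8|S|)$, an interval containing at most two scales. For each such scale $n$, the numbers $w_{t\epsilon_n}(S\setminus D,D)$ are nonnegative for all $D\subseteq S$, and by Eq. (3) they sum to one. Each of these scales therefore contributes at most $2r^2/\epsilon_n\le8r^3B\sqrt{|S|}$.

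For (R3), if $\lambda\le n_0$ then Eq. (6) gives $g^\pm\le4r^2B\kappa\lambda\le4r^2B\sqrt\lambda$. Suppose that $\lambda>n_0$, and let $E$ be the event $|S|\notin[\lambda/2,2\lambda]$. Chernoff's bound gives $\Pr[E]\le2e^{-\lambda/8}$. Thus, by Eq. (6),
$$\|g^\pm\mathbf 1_E\|_r\le4r^2B\,e^{\kappa\lambda-\lambda/(8r)}\le4r^2B .$$
Outside $E$, the scale $n(S)$ is one of at most two scales in $[\lambda,16\lambda)$. On the event $n(S)=n$, Eq. (3) and $w_{t\epsilon_n}(S,\emptyset)\ge0$ give
$$g^\pm\le\epsilon_n^{-1}\int G_{t\epsilon_n}\,d\omega^\pm(t).$$
By Eq. (5), the right side has $r$-norm at most $Cr^3B\sqrt\lambda$.

*Step 4: the remainder is small.* Let $e_i$ be the $i$th elementary symmetric polynomial of the variables $\gamma_v$, so that $G_\epsilon=\sum_i\epsilon^ie_i$. By the choice of $\omega$,
$$\rho_n=-\frac1{\epsilon_n}\sum_{i>r}\epsilon_n^ie_i\int t^i\,d\omega(t).$$
The $\gamma_v$ are independent and centered. Hence the $e_i$ are orthogonal, and $\mathbb E[e_i^2]\le(\sum_v\mathbb E\gamma_v^2)^i$. For $n\ge\lambda$, Eq. (4) gives $\epsilon_n^2\sum_v\mathbb E\gamma_v^2\le\lambda/(nr^2)$. Therefore
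$$\|\rho_n\|_2\le\frac{2r^2}{\epsilon_n}\sqrt2\Big(\frac\lambda{nr^2}\Big)^{(r+1)/2}\le\frac{4r^2B\,e^{-r}\lambda}{\sqrt n}.$$
Summing over the scales $n\ge\lambda$ bounds $\mathbb E[\,|\rho|\,\mathbf 1_{n(S)\ge\lambda}]$ by $Cr^2Be^{-r}\lambda$.

The event $n(S)<\lambda$ requires both $\lambda>n_0$ and $|S|<\lambda/2$, so its probability is at most $e^{-\lambda/8}$. We have $\sum_va_v\le B|S|$ and $0\le1-w_{t\epsilon}(S,\emptyset)\le\epsilon\sum_va_v$. Since $\int d\omega=0$, these give $|\hat L|\le(1+2r^2)B|S|$. Together with Eq. (2) and Eq. (6), we obtain $|\rho|\le Cr^2B\lambda e^{\kappa\lambda}$ on this event. Its contribution to $\mathbb E|\rho|$ is thus at most $Cr^2B\lambda e^{-\lambda/16}\le Cr^2Be^{-r}\lambda$. ∎

**Proof [of Thm. 1]** Consider first a region that consists of a single point $z$. Let $q^+(\emptyset,\{z\})=1$, and let all other values of $q^+$, as well as $q^-$ and $\hat L$, be zero. Then $g^+=\lambda\mathbf 1_{S=\emptyset}$ and $a^+=\mathbf 1_{|S|=1}$. These are the missing mass and Good's estimate of it. The scheme is $16r$-regular, and $\mathbb E|\lambda-g^+|\le\lambda^2\le e^{-r}\lambda$. Thus $\mu(z)$ is $16r$-representable.

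Now partition any region $U$ into its points. By Lemma 7, the total mass $\mu_y$ of the points of $U$ with label $y$ is $Cr^4$-representable on $U$.

For a rule on $U$, let
$$L=\sum_{z\in U}\mu(z)\,|h_S(x_z)-y_z| .$$
For a leaf, $L=h_S\mu_0+(1-h_S)\mu_1$, which is $Cr^4$-representable by Lemma 6. For a split, $L$ is a sum over the cells and Lemma 7 applies. For a selection, we apply Lemma 6 with $\sigma_j$ the indicator that option $j$ is chosen. By induction, the function $L$ of a $(d,K)$-rule is $B$-representable with $B=K^d(Cr)^{3d+4}$.

At the root, $\lambda=m$ and $L=m\,\ell(h_S)$. Markov's inequality gives $\Pr[g^\pm>eB\sqrt m]\le e^{-r}$, and the remainder exceeds $B\sqrt m$ in absolute value with probability at most $\sqrt m\,e^{-r}$. Hence
$$\Pr\big[\,|\hat L/m-\ell(h_S)|>4B/\sqrt m\,\big]\le3\sqrt m\,e^{-r}.$$
The event $|S|=m$ has probability at least $1/(e\sqrt m)$, and conditioning on it restores the i.i.d. model. The failure probability in that model is therefore at most $9me^{-r}$.

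Finally, let $\hat\ell$ be a median of $\hat L/m$ over the random tags. If $\hat\ell$ fails on a sample, then at least half of the taggings of that sample fail, so the failure probability at most doubles. We conclude by taking $r$ to be the least even integer that is at least $\max\{4,\ln(18m/\delta)\}$. ∎

### 4.2 Proof of Thm. 2

We return to untagged samples, now regarded as sequences. For $B\ge1$, call a rule on $U$ *$B$-estimable* if there is an estimator with values in $[0,1]$ such that, for every distribution on $U\times\{0,1\}$, every sample size $n\ge0$ and every $t>0$,
$$\Pr\big[\,|\hat\ell-\ell(h_S)|>t\,\big]\le2e^{-nt^4/B}.$$
A leaf is 1-estimable. Its training error differs from its generalization error by at most the deviation of the label frequency from its mean, so Hoeffding's inequality applies.

Since $\min\{1,x\}\le x^{1/c}$ for $c\ge1$, for all real $K\ge1$ and $u\ge0$ we have
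$$\min\{1,2Ke^{-u}\}\le2e^{-u/\log_2(2K)}. \tag{7}$$

**Lemma 8** *A selection among $K$ rules that are $B$-estimable is $B\log_2(2K)$-estimable.*

**Proof** Report the estimate of the chosen option, and apply a union bound and Eq. (7). ∎

**Lemma 9** *A split whose cells carry $B$-estimable rules is $CB$-estimable.*

**Proof** The weighted sum of the estimates of the cells may be badly biased. We show that its error is nearly deterministic, and nearly unchanged when a few examples are removed. The bias can then be measured on the removed examples. Corrections of this general form were used by Efron (1983) and Burman (1989).

Fix $n$. Let $p_v$ be the probability of cell $v$, and discard the cells with $p_v=0$. For a sample $S$ of any length, let $N_v=|S_v|$. Let $\ell_v$ be the error of the hypothesis of cell $v$ under the conditional distribution on that cell, and let $\hat\ell_v$ be its estimate. Define $\tilde\ell(S)=\frac1n\sum_vN_v\hat\ell_v$ and $W(S)=\ell(h_S)-\tilde\ell(S)$. Then $W=\sum_vW_v$, where
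$$W_v=p_v(\ell_v-\hat\ell_v)+\tfrac1n(np_v-N_v)\,\hat\ell_v . \tag{8}$$
Let $1\le s\le n/600$, and write $\Delta_s=(Bs/n)^{1/4}$.

*Step 1: Poisson length.* Suppose that the length of $S$ is Poisson with mean $n$, so that the $W_v$ are independent. Let $\bar w_v$ be their means in this model. For $t\le1$,
$$\Pr\big[|\ell_v-\hat\ell_v|>t\big]\le2\,\mathbb Ee^{-N_vt^4/B}=2e^{-np_v(1-e^{-t^4/B})}\le2e^{-np_vt^4/(2B)},$$
and for $t>1$ the probability is zero. Thus the first term of Eq. (8) equals $(2B/n)^{1/4}p_v^{3/4}\xi_v$, where $\Pr[|\xi_v|>t]\le2e^{-t^4}$. By Lemma 11, every set $I$ of cells satisfies
$$\ln\mathbb E\exp\Big(\theta\sum_{v\in I}p_v^{3/4}(\xi_v-\mathbb E\xi_v)\Big)\le C|\theta|^{4/3}\sum_{v\in I}p_v\le C|\theta|^{4/3}.$$
By Lemma 10(b), the centered version of $\sum_{v\in I}(np_v-N_v)\hat\ell_v$ has logarithmic moment generating function at most $4n\theta^2$ for $|\theta|\le1$. Apply Chernoff's bound with $\theta=\pm s^{3/4}$ to the first sum, and with $\theta=\pm\sqrt{s/n}$ to the second. Since $\sqrt{s/n}\le\Delta_s$, we obtain
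$$\Pr\Big[\Big|\sum_{v\in I}(W_v-\bar w_v)\Big|>C\Delta_s\Big]\le4e^{-4s}. \tag{9}$$

*Step 2: fixed length.* Let $\bar w=\sum_{v:\,p_v\le1/4}\bar w_v$. We claim that if $S$ has a fixed length $n'\in[n-2\sqrt{ns},\,n]$, then
$$\Pr\big[\,|W(S)-\bar w|>C\Delta_s\big]\le Ce^{-s}. \tag{10}$$

The cells with $p_v\le\frac14$ can be packed greedily into at most four groups, each of mass at most $\frac12$. Given the number of examples that fall in a group, their law is the same as in Step 1. Lemma 10(c) therefore transfers Eq. (9) to each group, with failure probability at most $C(e^{2s}\cdot4e^{-4s})^{1/2}\le Ce^{-s}$.

At most three cells have $p_v>\frac14$. For each of them, Hoeffding's inequality gives $|N_v-np_v|\le3\sqrt{ns}\le n/8$ with probability at least $1-2e^{-s}$. Given such a value of $N_v$, we have $|\ell_v-\hat\ell_v|\le(8Bs/n)^{1/4}$ with probability at least $1-2e^{-s}$. In that case $|W_v|\le C\Delta_s$ by Eq. (8). This proves Eq. (10).

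*Step 3: the estimator.* Let $S$ have length $n$. Let $S'$ be $S$ without its last $\lceil\sqrt{ns}\rceil$ examples, and let $H$ be the average loss of $h_{S'}$ on those examples. Define
$$\hat\ell^{(s)}=\tilde\ell(S)+H-\tilde\ell(S').$$
Then
$$\ell(h_S)-\hat\ell^{(s)}=\big(W(S)-W(S')\big)+\big(\ell(h_{S'})-H\big).$$
Apply Eq. (10) to both $S$ and $S'$, and Hoeffding's inequality to $H$. For an absolute constant $C_1\ge1$, this gives
$$\Pr\big[|\hat\ell^{(s)}-\ell(h_S)|>C_1\Delta_s\big]\le C_1e^{-s}.$$

We remove the dependence on $s$ by the method of Lepski (1990), as in Devroye et al. (2016). Restrict $s$ to the powers of two in $[1,n/600]$. Let $s^*$ be the smallest of these such that $|\hat\ell^{(s^*)}-\hat\ell^{(s)}|\le2C_1\Delta_s$ for all $s\ge s^*$. Let $\hat\ell$ be $\hat\ell^{(s^*)}$ clipped to $[0,1]$, or zero if $n<600$.

For any $s_0$ in the grid, with probability at least $1-2C_1e^{-s_0}$ every estimate with $s\ge s_0$ is within $C_1\Delta_s$ of $\ell(h_S)$. In that case $s^*\le s_0$, and $|\hat\ell-\ell(h_S)|\le3C_1\Delta_{s_0}$.

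Given $t\le1$, put $u=nt^4/(C_2B)$ with $C_2=\max\{600,(3C_1)^4\}$. If $u\ge1$, taking $s_0\in(u/2,u]$ shows that
$$\Pr\big[|\hat\ell-\ell(h_S)|>t\big]\le2C_1e^{-u/2}.$$
If $u<1$, this bound is trivial. Eq. (7), with $C_1$ in place of $K$, completes the proof. ∎

**Proof [of Thm. 2]** By induction with Lemmas 8 and 9, a $(d,K)$-rule is $(C\ln K)^d$-estimable. It remains to set the tail bound equal to $\delta$. ∎

### 4.3 Proof of Thm. 3

We hide a bit in every part of the domain that the sample misses. A node cannot learn the bits of its children, but it can learn how they differ from its own. It passes these $b$ differences down through its choice of feature. After $d$ levels the predictions on the missed parts are aligned, so that they are right together or wrong together, and the sample does not reveal which. To control what the sample reveals, we use additive secret sharing over all subsets, in the manner of Ito et al. (1987).

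**Proof [of Thm. 3]** If $m<b$, replace $b$ by $m$. Let $M=b\lceil m/b\rceil$, so that $m\le M\le\min\{2m,b^d\}$. Write $[b]=\{1,\dots,b\}$, and let $A$ consist of the first $M$ strings of $[b]^d$ in lexicographic order. We call these strings *addresses*. For a prefix $u$ of an address, let $A_u$ be the set of addresses that extend $u$. Note that $|A_u|=b$ whenever $|u|=d-1$.

*A random distribution.* Form a directed graph whose vertices are the triples $(u,i,T)$, where $u$ is a prefix of length between $0$ and $d$, $i\in[m]^{|u|}$, and $T\subseteq A_u$ has at most $m$ elements. If $|u|<d$ and $T\ne\emptyset$, then for each prefix $uv$ that extends $u$ by one digit there is an edge
$$(u,i,T)\longrightarrow\big(uv,\ (i,|T|),\ T\cap A_{uv}\big).$$
We call the elements of $T$ the *holders* of this edge.

Give every vertex $\nu$ an independent uniform bit $\tau(\nu)$. For each edge independently, give every holder one bit, called its *share*. The shares of an edge are uniform subject to the constraint that their sum modulo 2 equals the sum of the bits at the two ends of the edge.

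These bits define a distribution on examples. Draw an address $\alpha\in A$ and a label $Y$ uniformly and independently. The features are:

1. one feature that lists $\alpha$ and all the shares held by $\alpha$;
2. for each $1\le j\le d-1$, a set of $m2^b$ copies of the digit $\alpha_j$, named by the pairs $(n,\sigma)\in[m]\times\{0,1\}^b$;
3. for each $i\in[m]^d$ and $\sigma\in\{0,1\}^b$, the binary feature $X_{i,\sigma}=Y\oplus\tau(\alpha,i,\emptyset)\oplus\sigma_{\alpha_d}$.

Their number is $1+(d-1)m2^b+m^d2^b\le2^{b+1}m^d$.

*The rule.* Let $\Sigma$ be the set of addresses in the training set, and let $\Sigma_u=\Sigma\cap A_u$. Call a vertex *active* if it is $(\emptyset,\emptyset,\Sigma)$ or can be reached from that vertex. Each prefix $u$ has at most one active vertex, namely $\nu_u=(u,i_u,\Sigma_u)$, where $i_u$ lists the sizes $|\Sigma_{u'}|$ over the proper prefixes $u'$ of $u$. Put
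$$\tau^*=\tau(\nu_\emptyset),\qquad\beta_u=\tau(\nu_u)\oplus\tau^* .$$

The nodes at depth $j<d$ correspond to prefixes $u$ of length $j$. We maintain the invariant that the path to a node determines $u$, $i_u$ and $\beta_u$. This holds at the root, where $\beta_\emptyset=0$.

A node with no examples becomes a leaf. So does a node whose input cannot arise in this construction. Any other node sees $\Sigma_u$ and all the shares of the edges that leave $\nu_u$. It can therefore compute $\beta_{uv}$ for every child $uv$. It then proceeds as follows.

- If $|u|<d-1$, it splits on the copy of the next digit named $(|\Sigma_u|,(\beta_{uv})_{v\in[b]})$, using zero for children that do not exist. This maintains the invariant.
- If $|u|=d-1$, it splits on $X_{i,\sigma}$ with $i=(i_u,|\Sigma_u|)$. For $uv\notin\Sigma$ it sets $\sigma_v=\beta_{uv}$. For $uv\in\Sigma$ it sets $\sigma_v=\tau(uv,i,\emptyset)$, a bit that it reads from any example with address $uv$.

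Every node has at most $m2^b+1$ options, and the rule does not depend on the hidden bits.

*The error of the tree.* The feature chosen at the last level equals $Y$ on the addresses in $\Sigma$, and equals $Y\oplus\tau^*$ on the other addresses of the node. Hence the majority-vote leaf for feature value $y$ predicts $y$ if the node has an example with label $y$, and predicts $\frac12$ otherwise.

Let $\Gamma$ be the fraction of pairs $(\alpha,y)\in A\times\{0,1\}$ such that $\alpha\notin\Sigma$ and some training example with label $y$ shares its first $d-1$ digits with $\alpha$. Then
$$\ell(h_S)=\ell_0+\tau^*\,\Gamma, \tag{11}$$
where $\ell_0$ and $\Gamma$ depend only on the addresses and labels in $S$. Moreover,
$$\mathbb E[\Gamma]=\Big(1-\frac1M\Big)^m-\Big(1-\frac{b+1}{2M}\Big)^m\ge\Big(\frac{15}{16}\Big)^{16}-e^{-17/4}>\frac13 .$$

*The bit $\tau^*$ is hidden.* Condition on the addresses and labels in $S$. This fixes the active vertices. We claim that an edge with exactly one active end has a holder outside $\Sigma$.

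Edges that leave an active vertex end at an active vertex. Consider, then, an edge from $(u,i,T)$ into an active vertex. Comparing second coordinates gives $i=i_u$ and $|T|=|\Sigma_u|$. If $T\subseteq\Sigma$, then $T=\Sigma_u$, and the edge starts at the active vertex $\nu_u$. This proves the claim.

Now flip the bits of all the active vertices. For each edge with exactly one active end, also flip the share of its first holder outside $\Sigma$. This is an involution of the set of valid assignments of bits and shares, so it preserves their uniform law. It flips $\tau^*$.

The involution does not change the sample. The sample involves only the shares held by $\Sigma$ and the bits $\tau(\alpha,i,\emptyset)$ with $\alpha\in\Sigma$. None of these vertices is active, because the active vertex of such an address has third coordinate $\{\alpha\}$.

It follows that $\tau^*$ is uniform given $S$. By Eq. (11), every estimator satisfies
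$$\mathbb E|\hat\ell-\ell(h_S)|\ge\tfrac12\,\mathbb E[\Gamma]>\tfrac16$$
on average over the random distribution. The same bound therefore holds for some fixed distribution. ∎

## 5. Discussion

The number of values of a categorical feature does not limit our ability to evaluate a tree from its training set, whatever criterion the nodes use. The limit comes from depth: in the worst case, each level multiplies the required sample size by a factor of order $\ln K$.

Several questions remain. We do not know whether the rate of Thm. 1 can be achieved together with the logarithmic dependence on $K$ of Thm. 2. The estimator of Thm. 2 only regrows subtrees on $O(\ln m)$ prefixes of the sample at each level. The estimator of Thm. 1 is a sum over all subsamples, and we make no claim about its running time. We have not optimized the constants or tested either estimator experimentally.

The rule in Thm. 3 is adversarial, and although each of its nodes has few options, it uses up to $2^{b+1}m^d$ features in total. Specific criteria such as Ginger, or problems with few features, may allow estimation at greater depths. Finally, splits that merge the values of a feature into data-dependent groups have exponentially many options, and our bounds do not cover them usefully.

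## Appendix A. Technical Proofs

**Lemma 10** *Let $N$ be Poisson with mean $\lambda$.*

*(a) If $2\le i\le r$ are integers and $n\ge\max\{\lambda,r\}$, then $\mathbb E[N^{i/2}]\le\lambda(2n)^{i/2-1}$.*

*(b) If $|Z|\le|N-\lambda|$ and $|\theta|\le1$, then $\ln\mathbb Ee^{\theta(Z-\mathbb EZ)}\le4\lambda\theta^2$.*

*(c) Let $\lambda=n\pi$ with $0<\pi\le\frac12$, and let $N'$ be binomial with parameters $n'\ge1$ and $\pi$. For every function $f$ with values in $[0,1]$,*
$$\mathbb Ef(N')\le C\big(e^{(n-n')^2/(2n)}\,\mathbb Ef(N)\big)^{1/2}.$$

**Proof** (a) We may assume that $\lambda>0$. The coefficient of $\lambda^j$ in $\mathbb E[N^{r+1}]$ counts the partitions of $r+1$ elements into $j$ blocks. This is at most the number of permutations with $j$ cycles, so $\mathbb E[N^{r+1}]\le\lambda(\lambda+1)\cdots(\lambda+r)$. The identity $\mathbb E[Nf(N)]=\lambda\,\mathbb Ef(N+1)$ then gives $\|N+1\|_r\le\lambda+r\le2n$. By the same identity and Jensen's inequality,
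$$\mathbb E[N^{i/2}]=\lambda\,\mathbb E(N+1)^{i/2-1}\le\lambda(2n)^{i/2-1}.$$

(b) Let $u=\lambda\theta^2$ and $\phi(x)=e^x-1-x$. We have $\mathbb Ee^{\pm\theta(N-\lambda)}=e^{\lambda\phi(\pm\theta)}\le e^u$. If $u\le1$, the quantity to be bounded is at most
$$\mathbb E\phi(\theta Z)\le\mathbb E\big[\phi(\theta(N-\lambda))+\phi(-\theta(N-\lambda))\big]\le2(e^u-1)\le4u .$$
If $u>1$, it is at most $\ln(2e^u)+|\theta|\,\mathbb E|N-\lambda|\le\ln2+u+\sqrt u\le3u$.

(c) Write $P_\lambda$ for the Poisson mass function. Then
$$\Pr[N'=j]=P_{n'\pi}(j)\,\frac{P_{n'(1-\pi)}(n'-j)}{P_{n'}(n')}\le C\,P_{n'\pi}(j),$$
because Stirling's formula bounds the numerator above by $C/\sqrt{n'}$ and the denominator below by $1/(e\sqrt{n'})$. In addition,
$$\sum_j\frac{P_{n'\pi}(j)^2}{P_{n\pi}(j)}=e^{\pi(n-n')^2/n}.$$
The claim follows from the Cauchy–Schwarz inequality and $f^2\le f$. ∎

**Lemma 11** *If $\Pr[|\xi|>t]\le2e^{-t^4}$ for all $t>0$, then $\ln\mathbb Ee^{\theta(\xi-\mathbb E\xi)}\le C|\theta|^{4/3}$ for all real $\theta$.*

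**Proof** Let $\bar\xi=\xi-\mathbb E\xi$. The tail bound implies that $|\mathbb E\xi|$, $\mathbb E[\bar\xi^2e^{|\bar\xi|}]$ and $\mathbb Ee^{\xi^4/4}$ are at most $C$. For $|\theta|\le1$, Taylor's formula gives $\mathbb Ee^{\theta\bar\xi}\le1+C\theta^2\le1+C|\theta|^{4/3}$. For $|\theta|>1$, Young's inequality $\theta\xi\le\frac14\xi^4+\frac34|\theta|^{4/3}$ gives
$$\ln\mathbb Ee^{\theta\bar\xi}\le C+C|\theta|+\tfrac34|\theta|^{4/3}\le C|\theta|^{4/3}.$$
∎
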